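\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problemStatement}{Problem Statement}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Px}{\mathcal{P}_x}
\newcommand{\Dcon}{\mathcal{D}_{con}}
\newcommand{\VG}{\mathcal{V}^{\mathcal{G}}}
\newcommand{\RG}{\mathcal{R}^{\mathcal{G}}(T,x_0)}
\newcommand{\RW}{\overline{\mathcal{R}}(T,x_0)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
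\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{Sharp Short-Time Error Bounds for Guaranteed Reachability on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a sudden fault, a control system may be known only through its dynamics at one state and a few Lipschitz bounds. The states reachable by every system that fits this knowledge form the guaranteed reachable set. We underapproximate this set and bound what is lost. Our systems are control-affine, evolve on a complete Riemannian manifold, and move along a known distribution which the inputs span at the initial state. We replace the ball of guaranteed velocities found by Shafa and Ornik with an explicit, coordinate-free convex set. In Euclidean space with a constant distribution, this set is the entire guaranteed velocity set. On a manifold, if some consistent system satisfies the Lipschitz bounds strictly, its error is $O(r^3)$ at distance $r$ from the initial state. Under the same condition it determines the guaranteed reachable set over a short horizon $T$ up to Hausdorff distance $O(T^3)$ for an integrable distribution and columnwise bounds on the input matrix, and $O(T^4)$ for a parallel distribution and a spectral-norm bound. No method that uses only guaranteed velocities can improve either exponent. In Euclidean space with positive spectral-norm bounds, we also determine exactly when guaranteed velocities generate the whole guaranteed reachable set for short horizons, which answers a question of Shafa and Ornik in that regime.
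\end{abstract}

\section{Introduction}

A damaged vehicle has to choose a goal before it has had time to identify a new model. It should choose a state that it can reach under every model that remains plausible. The collection of such states is the \textit{guaranteed reachable set} (GRS). An underapproximation of the GRS is safe to use, but a coarse one may discard the only acceptable goal. We therefore want an underapproximation that comes with a bound on its error.

Ornik \cite{ornik} introduced the GRS for systems known through their dynamics at a single state and Lipschitz bounds. His method passes through the \textit{guaranteed velocity set} (GVS), which consists of the velocities available to all consistent systems, and he found the largest ball inside it. Shafa and Ornik treated input matrices that are not invertible and added direction-dependent sets \cite{shafaTAC} and ellipsoids \cite{shafaCDC}. They left open when the GVS generates the whole GRS \cite[Section III-A]{shafaTAC}. The work closest to ours is their extension of the ball to Riemannian manifolds \cite[Theorem 1]{source}. That ball depends on a chart, and its radius is reduced by Christoffel symbols and by the condition number of the metric tensor. Later papers use the Euclidean ball for controller synthesis \cite{meng,rpc}. To our knowledge, none of these works bounds the distance from the computed set to the GRS.

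The main contribution of this paper is an underapproximation whose short-time error has the best order that guaranteed velocities allow. We assume that the system moves along a known distribution $D$ spanned by the inputs at the initial state. For the error bounds we also assume that some consistent system meets the Lipschitz bounds strictly. We prove the following.
\begin{enumerate}[(i)]
\item An explicit convex set lies in the GVS on any complete manifold. It equals the GVS in $\R^n$ when $D$ is constant, and in general its error is $O(r^3)$ at distance $r$ from the initial state (Theorem~\ref{thm:gvs}). A ball, in comparison, has an error that does not even tend to zero unless the nonzero singular values of the input matrix coincide.
\item If $D$ is integrable, the resulting reachable set is within $O(T^3)$ of the GRS as $T\to0$. If $D$ is parallel and the input matrix is bounded in the spectral norm, the error is $O(T^4)$ (Theorem~\ref{thm:grs}). Both conditions on $D$ hold for all fully actuated systems.
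\item Both exponents are attained in Euclidean space, where we use the entire GVS (Theorem~\ref{thm:equal} and Proposition~\ref{prop:three}). In the setting of \cite{shafaTAC} with rank at least two, the GVS generates the GRS for short horizons if and only if the initial drift vanishes and the nonzero singular values of the initial input matrix are equal.
\end{enumerate}

Our approach to the inclusion is an elementary computation with support functions. The error bounds take more work, because a state can be excluded from the GRS only by one consistent system that misses it. On a curved manifold, a value allowed by parallel transport along a geodesic need not be the value of any Lipschitz vector field. We show that it is such a value up to third order. We then show that a single field of this kind is nearly the worst case along a whole time-optimal trajectory.

Other work on reachability under uncertainty starts from different information or seeks a different set. Inner approximations are available when a nominal model is known \cite{goubault,elkebir}, and Lipschitz bounds with trajectory data yield overapproximations \cite{djeumou}.

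The paper is organized as follows. Section~II states the assumptions and the problem. Section~III treats the GVS and Section~IV the GRS. Section~V gives three examples. The proofs of the lemmata and theorems are in the Appendix.

\textbf{Notation:} See \cite{jost} for geometric background. $\ip{\cdot}{\cdot}$, $|\cdot|$: the Riemannian or Euclidean inner product and norm; $\|B\|$, $B^T$, $B^\dagger$: the operator norm, adjoint and pseudoinverse of a linear map; $\nabla$: the Levi-Civita connection; $d$: the Riemannian distance; $d_H$: the Hausdorff distance; $s_+=\max\{s,0\}$. The letters $C,c$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, depend only on the manifold and the data in the assumptions.

\section{Problem Statement}

Let $M$ be a complete, connected Riemannian manifold of dimension $n$. Let $U$ be either $M$ or an open metric ball centered at $x_0\in M$. We study trajectories in $U$ of
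\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u=f(x)+\sum_{l=1}^m g_l(x)u_l,\qquad x(0)=x_0,
\end{equation}
where $u$ is measurable with values in the closed unit ball $\U\subset\R^m$. We write $g_0=f$, $f_0=f(x_0)$ and $G_0=G(x_0)$.

\begin{assumption}\label{a1}
A smooth distribution $D$ of rank $k\ge1$ on $U$ is known. The fields $g_0,\dots,g_m$ are smooth sections of $D$, and $\mathrm{Im}(G_0)=D_{x_0}$.
\end{assumption}

This is a coordinate-free form of the range condition in \cite{source,shafaTAC}. A range that is constant in a chart gives an integrable distribution. Full actuation is the case $D=TM$. We denote the smallest nonzero singular value of $G_0$ by $\sigma$.

\begin{assumption}\label{a2}
The values $f_0$ and $G_0$ are known, and so are constants for which one of the following holds on $U$ for all tangent vectors $w$.
\begin{enumerate}
\item[\textup{(C)}] Columnwise bounds: $|\nabla_wg_l|\le L_l|w|$ for $0\le l\le m$.
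\item[\textup{(S)}] Spectral bound: $|\nabla_wf|\le L_0|w|$ and $\|\nabla_wG\|\le L_G|w|$. In this case we require $D$ to be parallel, that is, invariant under parallel transport.
\end{enumerate}
\end{assumption}

Case (C) is the knowledge assumed in \cite{source}. Case (S) with $M=\R^n$ is that of \cite{ornik,shafaTAC}. In case (C) we set $L_G=(L_1^2+\dots+L_m^2)^{1/2}$, and in both cases we set $L=L_0+L_G$. We call a pair $(\hat f,\hat G)$ \textit{consistent} if it satisfies Assumptions \ref{a1} and \ref{a2} with the given data, and we let $\Dcon$ be the set of consistent pairs.

Our underapproximations need no further hypothesis. The bounds on their error use one more.

\begin{assumption}\label{a3}
Some consistent pair satisfies Assumption~\ref{a2} with every Lipschitz constant replaced by a strictly smaller one.
\end{assumption}

This holds whenever the known bounds all overestimate the true Lipschitz constants. In $\R^n$ with constant $D$ it holds for any positive bounds, since constant fields are consistent.

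\subsection{Lipschitz Bounds at a Single State}

For $x\in U$, let $r=d(x_0,x)$ and let $\tau_x$ be parallel transport along a chosen minimizing geodesic from $x_0$ to $x$. Define $\Px$ as the set of pairs $(b_0,B)$, with $B=[b_1\ \cdots\ b_m]$ and all $b_l\in D_x$, such that
\begin{align*}
&|b_l-\tau_xg_l(x_0)|\le L_lr\quad(0\le l\le m)&&\text{in case (C)},\\
&|b_0-\tau_xf_0|\le L_0r,\qquad \|B-\tau_xG_0\|\le L_Gr&&\text{in case (S)}.
\end{align*}
Integrating Assumption~\ref{a2} along the geodesic gives
\begin{equation}\label{eq:inP}
(\hat f(x),\hat G(x))\in\Px\qquad\text{for all }(\hat f,\hat G)\in\Dcon .
\end{equation}

\subsection{Guaranteed Velocity Set and Guaranteed Reachable Set}

We use the definitions of \cite{source,shafaTAC}.

\begin{definition}
Let $\mathcal{R}^{\hat f,\hat G}(T,x_0)$ be the set of states that the system $(\hat f,\hat G)$ can reach from $x_0$ in time at most $T$. The GVS and the GRS are
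\[
\VG_x=\bigcap_{(\hat f,\hat G)\in\Dcon}\bigl(\hat f(x)+\hat G(x)\U\bigr),\qquad
\RG=\bigcap_{(\hat f,\hat G)\in\Dcon}\mathcal{R}^{\hat f,\hat G}(T,x_0).
\]
\end{definition}

\begin{problemStatement}
Find explicit subsets of the GVS and the GRS, and determine how far they are from these sets.
\end{problemStatement}

The two sets are linked by an observation of Ornik \cite[Proposition 1]{ornik}.

\begin{proposition}\label{prop:basic}
If an absolutely continuous curve in $U$ starts at $x_0$ and satisfies $\dot x\in\VG_x$ almost everywhere on $[0,t]$, where $t\le T$, then $x(t)\in\RG$.
\end{proposition}

Indeed, each consistent system follows the curve under the admissible control $\hat G(x)^\dagger(\dot x-\hat f(x))$.

\section{Guaranteed Velocity Set}

In this section we compute all the velocities that \eqref{eq:inP} certifies, and then show that few others are guaranteed. Let $\bar g_l(x)$ be the orthogonal projection of $\tau_xg_l(x_0)$ onto $D_x$. Put $\bar f=\bar g_0$, $\bar G=[\bar g_1\ \cdots\ \bar g_m]$ and
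\[
\rho_l(x)=\bigl(L_l^2r^2-|\tau_xg_l(x_0)-\bar g_l(x)|^2\bigr)^{1/2}.
\]
This number is real by \eqref{eq:inP}. In case (S) the projection changes nothing, and we need only $\rho_0=L_0r$. For a unit vector $p\in D_x$, define
\begin{equation}\label{eq:H}
H(x,p)=\ip{p}{\bar f}-\rho_0+
\begin{cases}
\Bigl(\sum_{l=1}^m\bigl(|\ip{p}{\bar g_l}|-\rho_l\bigr)_+^2\Bigr)^{1/2}&\text{in case (C)},\\[2mm]
\bigl(|\bar G^Tp|-L_Gr\bigr)_+&\text{in case (S)}.
\end{cases}
\end{equation}
Our underapproximation is the compact convex set
\begin{equation}\label{eq:W}
\W_x=\{v\in D_x:\ \ip{p}{v}\le H(x,p)\text{ for every unit }p\in D_x\}.
\end{equation}

\begin{lemma}\label{lem:W}
Under Assumptions \ref{a1} and \ref{a2}, the following hold.
\begin{enumerate}[(a)]
\item $H(x,p)=\min_{(b_0,B)\in\Px}\bigl(\ip{p}{b_0}+|B^Tp|\bigr)$, and $\W_x=\bigcap_{(b_0,B)\in\Px}(b_0+B\U)$.
\item $H(x,p)\ge\ip{p}{\bar f(x)}+\sigma-Lr$.
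\item Suppose that $Lr\le\sigma/2$, $\delta\ge0$, and $v\in D_x$ satisfies $\ip pv\le H(x,p)+\delta$ for every unit $p\in D_x$. Then $\dist(v,\W_x)\le C\delta$.
\end{enumerate}
\end{lemma}

The next lemma is an approximate converse of \eqref{eq:inP}. Fix a smooth orthonormal frame $E(x):\R^k\to D_x$ near $x_0$. In case (S) we take $E(x)=\tau_xE(x_0)$.

\begin{lemma}\label{lem:ext}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\varepsilon>0$ be small enough. In case \textup{(C)}, for any $e_0,\dots,e_m$ in the unit ball of $\R^k$ there is a consistent pair with
\begin{equation}\label{eq:ext}
|\hat g_l-\bar g_l-\rho_lEe_l|\le C\varepsilon^3\quad\text{on }\{r\le\varepsilon\}
\end{equation}
for $0\le l\le m$. In case \textup{(S)}, for any such $e_0$ and any $Z\in\R^{k\times m}$ with $\|Z\|\le1$, there is a consistent pair that satisfies \eqref{eq:ext} for $l=0$ and $\|\hat G-\bar G-L_GrEZ\|\le C\varepsilon^3$ on $\{r\le\varepsilon\}$.
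\end{lemma}

We can now state the improvement of \cite[Theorem 1]{source}.

\begin{theorem}\label{thm:gvs}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[(i)]
\item For every $x\in U$,
\[
\{v\in D_x:\ |v-\bar f(x)|\le\sigma-L\,d(x_0,x)\}\ \subseteq\ \W_x\ \subseteq\ \VG_x .
\]
\item If $M=\R^n$ and $D$ is constant, then $\W_x=\VG_x$ for every $x\in U$.
\item If Assumption~\ref{a3} holds, then $d_H(\W_x,\VG_x)\le C\,d(x_0,x)^3$ for all $x$ near $x_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:W}(a), $\W_x$ contains every velocity that can be certified from \eqref{eq:inP} alone. The proof in \cite{source} uses only \eqref{eq:inP}, together with estimates in which the difference between the flat and Levi-Civita transports is replaced by its first-order term. The ball of \cite{source} thus lies in $\W_x$ wherever those estimates are valid. We do not use them. In \eqref{eq:H}, the turning of $D$ in fact narrows the uncertainty from $L_lr$ to $\rho_l$.
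\end{remark}

\begin{remark}
In Euclidean case (S) with $L_Gr\le\sigma$, part (ii) identifies the GVS as the classical Minkowski difference \cite{schneider} of the ellipsoid $f_0+G_0\U$ and the ball of radius $Lr$ in $D$. The fact that \eqref{eq:inP} is exact in this case is due to \cite{ornik,shafaTAC}. Section~\ref{sec:sphere} shows that (ii) fails on the sphere.
\end{remark}

\section{Reachable Set}

We now pass from velocities to states. Let $\RW$ be the set of states reached in time at most $T$ by solutions of the known inclusion
\begin{equation}\label{eq:odi}
\dot x\in\W_x,\qquad x(0)=x_0 .
\end{equation}
Theorem~\ref{thm:gvs} does not by itself bound the error of $\RW$ to high order. Different consistent systems can arrive at the same state along different paths, so a state may be guaranteed although no path to it is.

\begin{theorem}\label{thm:grs}
Under Assumptions \ref{a1} and \ref{a2}, $\RW\subseteq\RG$ for all $T\ge0$. If Assumption~\ref{a3} also holds and $D$ is integrable, then for all sufficiently small $T$,
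\[
d_H\bigl(\RW,\RG\bigr)\le
\begin{cases}CT^3&\text{in case \textup{(C)}},\\ CT^4&\text{in case \textup{(S)}}.\end{cases}
\]
\end{theorem}

Integrability is automatic in case (S), because $\nabla$ is torsion-free. The theorem places no bound on the size of the drift, so the system need not be locally controllable.

To bound the error from below, we need guaranteed states that guaranteed velocities do not reach. We obtain them by showing that every consistent system has some control authority to spare along a certain path, although at times that depend on the system. The following lemma turns this spare authority into states.

\begin{lemma}\label{lem:slack}
Let $U=M=\R^n$, let $D$ be constant and let $T$ be small enough. Let $x(\cdot)$ be a trajectory of a consistent pair $(\hat f,\hat G)$ on $[0,T]$. Suppose that $\gamma\ge0$ is measurable and that, for almost every $t$, the set $\hat f(x(t))+\hat G(x(t))\U$ contains the ball in $D$ of radius $\gamma(t)$ about $\dot x(t)$. Then $\mathcal R^{\hat f,\hat G}(T,x_0)$ contains the ball in $x_0+D$ of radius $\frac12\int_0^T\gamma\,dt$ about $x(T)$.
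\end{lemma}

In the Euclidean setting, \eqref{eq:odi} is the inclusion $\dot x\in\VG_x$. The next theorem therefore answers the question of \cite{shafaTAC} for short horizons.

\begin{theorem}\label{thm:equal}
Let $U=M=\R^n$, and let Assumptions \ref{a1} and \ref{a2}\textup{(S)} hold with $L_0,L_G>0$.
\begin{enumerate}[(i)]
\item If $f_0=0$ and all nonzero singular values of $G_0$ are equal, then for every $T\ge0$ both $\RW$ and $\RG$ equal the closed ball in $x_0+D$ of radius $\sigma(1-e^{-LT})/L$ about $x_0$.
\item If $k=1$, then $\RW=\RG$ for all sufficiently small $T$.
\item In every other case, for all sufficiently small $T$,
\[
cT^4\le d_H\bigl(\RW,\RG\bigr)\le CT^4 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{shafaTAC}, consistent fields are Lipschitz but need not be smooth. Theorems \ref{thm:gvs}(ii) and \ref{thm:equal} hold for that class too. Enlarging $\Dcon$ can only shrink the GVS and the GRS, and our proofs that a velocity or a state is guaranteed use only Lipschitz continuity.
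\end{remark}

\section{Examples}

We first compare Theorem~\ref{thm:gvs} with \cite{source}, and then show that the two remaining exponents are exact.

\subsection{The Rotation Group}

The example of \cite{source} is a system on $SO(3)$, written in Euler angles $(\psi,\theta,\phi)$. It has $f=0$, $L_0=0$, $\sigma=1$, and two inputs whose Lipschitz bounds are at most $0.65$. The inputs span $\partial_\theta$ and $\partial_\phi$, and on this plane the coordinate and Riemannian norms agree. The radius obtained in \cite{source} is at most $1-2.6\,r$, even before its Christoffel term is subtracted. With $L_1=L_2=0.65$, the ball in Theorem~\ref{thm:gvs}(i) already has radius $1-0.65\sqrt2\,r\ge1-0.92\,r$.

\subsection{The Sphere}\label{sec:sphere}

Let $M$ be the unit two-sphere and $D=TM$. Consider case (S) with $L_0,L_G>0$, $f_0\ne0$ and $G_0:\R^2\to T_{x_0}M$ an isometry. If $U$ is small, the fields $\tau_xf_0$ and $\tau_xG_0$ verify Assumption~\ref{a3}. For small $r$, $\W_x$ is the disk of radius $1-Lr$ about $\tau_xf_0$.

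Join $x_0$ to $x$ by the two legs of an isosceles geodesic triangle of height $\eta r^2$, where $\eta=|f_0|/(16L_0)$. This path has length $r+2\eta^2r^3+o(r^3)$, and the triangle has area $\frac12\eta r^3+o(r^3)$. By the Gauss--Bonnet theorem, transport along the path takes $f_0$ to $\tau_xf_0+\frac12\eta r^3|f_0|p_0+o(r^3)$, where $p_0$ is a unit normal to $\tau_xf_0$. Integrating the bound on $\nabla\hat f$ along the path, we find that for unit $p$ with $\ip p{p_0}\ge\frac12$,
\[
\ip p{\hat f(x)}\ge\ip p{\tau_xf_0}-L_0r+\tfrac18\eta|f_0|r^3+o(r^3)
\]
for all consistent pairs. In these directions every consistent velocity set has support function at least $H(x,p)+cr^3$. The vector $\tau_xf_0+(1-Lr+cr^3)p_0$ obeys this bound, and in all other directions it obeys \eqref{eq:W}. It therefore lies in $\VG_x$, at distance $cr^3$ from $\W_x$. Hence the exponent in Theorem~\ref{thm:gvs}(iii) is exact.

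\subsection{Columnwise Bounds in the Plane}

Under columnwise bounds, the worst perturbation of $g_l$ changes sign when $u_l$ does. A Lipschitz field cannot switch so quickly, and this costs one order of accuracy.

\begin{proposition}\label{prop:three}
Consider case \textup{(C)} with $U=M=\R^2$, $D=TM$, $x_0=0$, $f_0=(0,1)$, $G_0=I$, $L_0=L_1=1$ and $L_2=1/16$. Then $d_H(\RW,\RG)\ge cT^3$ for all sufficiently small $T$.
\end{proposition}

The proof is in the Appendix. Here, as in Theorem~\ref{thm:equal}, we have $\W_x=\VG_x$. No other choice of guaranteed velocities can therefore improve the exponents of Theorem~\ref{thm:grs}.

\section{Conclusion and Future Work}

We have given an intrinsic set of guaranteed velocities on a complete Riemannian manifold. For strict Lipschitz bounds and an integrable distribution, it determines the GRS up to a short-time error whose order is optimal among all methods based on guaranteed velocities.

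Our error bounds are local, and we have not computed their constants. For a nonintegrable distribution, Theorem~\ref{thm:gvs} and the inclusion in Theorem~\ref{thm:grs} remain valid, but we do not know the sharp error of $\RW$. It would also be useful to develop Lemma~\ref{lem:slack} into an algorithm, since it certifies states that lie beyond every velocity-based underapproximation.

\section{Appendix}

\subsection{Proofs of Supporting Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
(a) By Pythagoras' theorem, a vector $b_l\in D_x$ satisfies $|b_l-\tau_xg_l(x_0)|\le L_lr$ exactly when $|b_l-\bar g_l|\le\rho_l$. So $\ip p{b_l}$ ranges over the interval of radius $\rho_l$ about $\ip p{\bar g_l}$, independently for each $l$. In case (S), $B^Tp$ ranges over the ball of radius $L_Gr$ about $\bar G^Tp$, as the matrices $B=\bar G+p\zeta^T$ with $|\zeta|\le L_Gr$ show. Minimizing gives \eqref{eq:H}. The second claim follows because $\ip p{b_0}+|B^Tp|$ is the support function of $b_0+B\U\subset D_x$.

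(b) In both cases $\|B-\tau_xG_0\|\le L_Gr$ on $\Px$. By Weyl's inequality, the $k$-th singular value of $B$ is at least $\sigma-L_Gr$. Since $B$ maps into the $k$-dimensional space $D_x$, we get $|B^Tp|\ge\sigma-L_Gr$. Now use (a) and $\rho_0\le L_0r$.

(c) By (b), $H-\ip p{\bar f}\ge\sigma/2$, so $\ip p{v-\bar f}\le(1+2\delta/\sigma)(H-\ip p{\bar f})$. Hence $v'=\bar f+(v-\bar f)/(1+2\delta/\sigma)$ lies in $\W_x$. By \eqref{eq:H} we have $|v'-\bar f|\le\|G_0\|$, and so $|v-v'|\le2\delta\|G_0\|/\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
The constraints on different fields are independent, so we first treat one field $g_l$. By convexity we may assume that $e=e_l$ is a unit vector. Assumption~\ref{a3} gives a section $s^*$ of $D$ with $s^*(x_0)=g_l(x_0)$ and $\|\nabla s^*\|\le L^*<L_l$. We work in normal coordinates at $x_0$. Write $\hat x=x/r$, and split tangent vectors as $w=a\hat x+w'$ with $w'\perp\hat x$.

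\emph{Step 1: the field $z=\bar g_l+\rho_lEe$ satisfies $\|\nabla z\|\le L_l+Cr^2$ for small $r>0$.}
The field $s(x)=\tau_xg_l(x_0)$ is smooth near $x_0$ and has $\nabla s=O(r)$. The field $b=s-\bar g_l$ is smooth, orthogonal to $D$, and zero at $x_0$. Thus $b=Ax+O(r^2)$ for a linear map $A$ with range orthogonal to $D_{x_0}$. Since $|b|=\dist(s,D_x)\le|s-s^*|\le L^*r$, we have $\|A\|\le L^*$ and $cr\le\rho_l\le L_lr$. In particular, the form
\[
q(w_1,w_2)=L_l^2\ip{w_1}{w_2}-\ip{Aw_1}{Aw_2}
\]
on $T_{x_0}M$ is positive definite. The function $\rho_l^2=L_l^2r^2-|b|^2$ is smooth and equals $q(x,x)+O(r^3)$. Therefore
\[
d\rho_l(w)=\frac{q(\hat x,w)}{\sqrt{q(\hat x,\hat x)}}+O(r)|w|.
\]
This shows that $\rho_l$ is Lipschitz near $x_0$, and that
\begin{equation}\label{eq:dz}
\nabla_wz=-Aw+\frac{q(\hat x,w)}{\sqrt{q(\hat x,\hat x)}}\,E(x_0)e+O(r)|w| .
\end{equation}
The first two terms are orthogonal. So the quadratic form $\Theta(w)=L_l^2|w|^2-|\nabla_wz|^2$ differs by $O(r)|w|^2$ from the quadratic form
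\[
q(w,w)-\frac{q(\hat x,w)^2}{q(\hat x,\hat x)}=\min_{t\in\R}q(w-t\hat x,w-t\hat x),
\]
which depends only on $w'$ and is at least $c|w'|^2$.

We need a better estimate in the radial direction. Since $|z-s|^2=|b|^2+\rho_l^2=L_l^2r^2$, we can write $z=s+L_lr\xi$ with $|\xi|=1$. As $\nabla_{\hat x}s=0$, the vector $\nabla_{\hat x}z-L_l\xi=L_lr\nabla_{\hat x}\xi$ is orthogonal to $\xi$. It is also $O(r)$, because by \eqref{eq:dz} both $\nabla_{\hat x}z$ and $L_l\xi=(-b+\rho_lEe)/r$ equal $-A\hat x+\sqrt{q(\hat x,\hat x)}\,E(x_0)e+O(r)$. Hence $\Theta(\hat x)=O(r^2)$, and
\[
\Theta(a\hat x+w')\ge-Cr^2a^2-Cr|a||w'|+c|w'|^2\ge-C'r^2|w|^2 .
\]
This proves Step 1.

\emph{Step 2: extension to $U$.}
Let $\kappa=(L_l-L^*)/2$ and $z_1=\bar g_l+\min\{\rho_l,L_l\varepsilon\}Ee$. Then $z_1=z$ on $\{r\le\varepsilon\}$, and $|z_1-s^*|\le2L_lr$. Where $\rho_l<L_l\varepsilon$, we have $r\le C\varepsilon$ and hence $\|\nabla z_1\|\le L_l+C\varepsilon^2$. Where $\rho_l>L_l\varepsilon$, we have $\varepsilon<r$ and hence $\|\nabla z_1\|\le\|A\|+Cr$. The last quantity is at most $L^*+\kappa$ when $r\le r_2$, for a small fixed $r_2$.

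Since $\int_0dr/r$ diverges, there are $r_1>0$ and a smooth cutoff $\chi(r)\in[0,1]$ with $\chi=1$ for $r\le r_1$, $\chi=0$ for $r\ge r_2$, and $r|\chi'|\le\kappa/(2L_l)$. These choices do not depend on $\varepsilon$. For small $\varepsilon$, the set $\{\rho_l\le L_l\varepsilon\}$ lies in $\{r<r_1\}$. The section $z_2=s^*+\chi(z_1-s^*)$ is then locally Lipschitz on $U$. On the annulus $r_1\le r\le r_2$ it has $\|\nabla z_2\|\le L^*+2\kappa=L_l$. Thus $\|\nabla z_2\|\le L_l+C\varepsilon^2$ almost everywhere.

\emph{Step 3: correction and smoothing.}
Let $z_3=(1-K\varepsilon^2)z_2+K\varepsilon^2s^*$. For a large constant $K$ we get $\|\nabla z_3\|\le L_l-\varepsilon^2$ almost everywhere. Also $z_3(x_0)=g_l(x_0)$, and $|z_3-z|\le C\varepsilon^3$ on $\{r\le\varepsilon\}$.

Now mollify the components, in the frame $E$, of the compactly supported section $z_3-s^*$, and add $s^*$ back. The resulting smooth sections of $D$ converge uniformly to $z_3$. Their covariant derivatives are local averages of $\nabla z_3$, up to an error that tends to zero uniformly. We restore the value at $x_0$ by adding a fixed bump function times $E$ applied to a vector that tends to zero. For fine enough mollification, the result has Lipschitz constant at most $L_l$ and satisfies \eqref{eq:ext}.

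It remains to treat $G$ in case (S). Take $z=\bar G+L_GrEZ$. Both $\bar G$ and $E$ are radially parallel and have covariant derivative $O(r)$. Hence
\[
\|\nabla_wz\|\le L_G|a|+Cr|w'|\le(L_G^2+C^2r^2)^{1/2}|w|,
\]
which is the conclusion of Step 1. Steps 2 and 3 apply unchanged, with $A=0$ and with $L_G$, $L_Gr$, $Z$ in place of $L_l$, $\rho_l$, $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Let $I=\int_0^T\gamma\,dt$, which we may assume positive. For $w$ in the unit ball of $D$, the control
\[
u_w(t)=\hat G(x(t))^\dagger\bigl(\dot x(t)+\gamma(t)w-\hat f(x(t))\bigr)
\]
is admissible. Its trajectory $x_w$ depends continuously on $w$ and satisfies $|\dot x_w-\dot x-\gamma w|\le L|x_w-x|$. Gr\"onwall's inequality gives $x_w(T)=x(T)+Iw+\eta(w)$ with $|\eta(w)|\le LTe^{LT}I\le I/2$. For $\zeta\in D$ with $|\zeta|\le I/2$, the map $w\mapsto(\zeta-\eta(w))/I$ sends the unit ball into itself. By Brouwer's theorem it has a fixed point $w$, and then $x_w(T)=x(T)+\zeta$.
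\end{proof}

\subsection{Proof of Theorem \ref{thm:gvs}}

\begin{proof}
Part (i) follows from \eqref{eq:inP} and Lemma~\ref{lem:W}(a),(b).

For (ii), the case $x=x_0$ is immediate. Let $x\ne x_0$ and $(b_0,B)\in\Px$. With $\lambda(y)=\ip{y-x_0}{x-x_0}/r^2$, the affine fields $f_0+\lambda(b_0-f_0)$ and $G_0+\lambda(B-G_0)$ are consistent and take the value $(b_0,B)$ at $x$. Lemma~\ref{lem:W}(a) now gives $\VG_x\subseteq\W_x$.

For (iii), apply Lemma~\ref{lem:ext} with $\varepsilon=r$. It shows that every element of $\Px$ is within $Cr^3$ of the value at $x$ of a consistent pair. By Lemma~\ref{lem:W}(a), each $v\in\VG_x$ then satisfies $\ip pv\le H(x,p)+Cr^3$ for all unit $p\in D_x$. Lemma~\ref{lem:W}(c) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grs}}

\begin{proof}
The inclusion follows from Theorem~\ref{thm:gvs}(i) and Proposition~\ref{prop:basic}. Let $j=1$ in case (C) and $j=2$ in case (S). We fix $y\in\RG$ with $y\ne x_0$, and show that $\dist(y,\RW)\le CT^{j+2}$.

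\emph{Step 1: coordinates.}
Near $x_0$, consistent fields and their first derivatives are uniformly bounded. There is thus a constant $\Lambda$ such that, for small $T$, all trajectories stay in $\{r\le\Lambda T\}$ up to time $T$. They also stay in a local leaf of $D$ through $x_0$. We identify this leaf with a ball about $0\in\R^k$, and we identify each $D_x$ with $\R^k$ through $E(x)$. A velocity $v\in D_x$ then means $\dot x=J(x)v$, where $J$ is a smooth invertible matrix.

The function $H$ is Lipschitz in $x$, because the $\rho_l$ are. By Lemma~\ref{lem:W}(c), the map $x\mapsto J(x)\W_x$ is Lipschitz near $0$, and its values are nonempty and compact. Filippov's theorem \cite[Section 2.4]{aubin} therefore applies. It states that if a curve from $0$ of duration at most $T$ has velocity within $\delta\le1$ of these sets almost everywhere, then it stays within $CT\delta$ of a solution of \eqref{eq:odi}.

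For unit $p\in\R^k$, put $u_p=G_0^Tp/|G_0^Tp|$. Since $G_0^T$ is injective,
\begin{equation}\label{eq:bilip}
c|p-p'|\le|u_p-u_{p'}|\le C|p-p'| .
\end{equation}

\emph{Step 2: a slow system for each direction.}
For $u\in\U$, let $\omega(x,u)=\rho_0+\sum_{l\ge1}\rho_l|u_l|$ in case (C), and $\omega(x,u)=\rho_0+L_Gr|u|$ in case (S). Lemma~\ref{lem:W}(a) and the inequality $|B^Tp|\ge\ip p{Bu}$ give
\begin{equation}\label{eq:Hlow}
H(x,p)\ge\ip p{\bar f+\bar Gu}-\omega(x,u).
\end{equation}
Given a unit vector $\nu$, apply Lemma~\ref{lem:ext} with $\varepsilon=\Lambda T$, with $e_0=-\nu$, and with $e_l=-\sgn((u_\nu)_l)\nu$ or $Z=-\nu u_\nu^T$. We obtain a consistent pair such that, on $\{r\le\Lambda T\}$,
\begin{equation}\label{eq:slow}
f^\nu+G^\nu u=\bar f+\bar Gu-\omega^\nu(x,u)\,\nu+O(T^3).
\end{equation}
Here $\omega^\nu=\rho_0+\sum_{l\ge1}\rho_l\sgn((u_\nu)_l)u_l$ in case (C), and $\omega^\nu=\rho_0+L_Gr\ip{u_\nu}{u}$ in case (S). For unit $u$ we have
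\begin{equation}\label{eq:omega}
|\omega^\nu|\le CT,\qquad\omega-\omega^\nu\le CT|u-u_\nu|^j .
\end{equation}

Let $p$ be a unit vector and let $\hat u=(G^\nu)^Tp/|(G^\nu)^Tp|$, so that $\hat u=u_p+O(T)$. By \eqref{eq:bilip}--\eqref{eq:omega} and the identity $\ip p\nu=1-\frac12|p-\nu|^2$,
\begin{align*}
\ip p{f^\nu+G^\nu\hat u}-H(x,p)&\le(\omega-\omega^\nu)(x,\hat u)+\tfrac12\omega^\nu(x,\hat u)|p-\nu|^2+CT^3\\
&\le CT(T+|p-\nu|)^j .
\end{align*}
For $u\in\U$ we also have $\ip p{G^\nu(\hat u-u)}=|(G^\nu)^Tp|(1-\ip{\hat u}u)\ge c|\hat u-u|^2$. Suppose that $u=u_\mu+O(T)$ for a unit vector $\mu$. Then, by \eqref{eq:bilip}, the velocity $v=f^\nu+G^\nu u$ satisfies
\begin{equation}\label{eq:key}
\ip pv-H(x,p)\le CT(T+|p-\nu|)^j-\bigl(c|p-\mu|^2-CT^2\bigr)_+ .
\end{equation}

\emph{Step 3: time-optimal trajectories.}
Each system $(f^\nu,G^\nu)$ reaches $y$ by time $T$. Its velocity sets are compact and convex, so it has a time-optimal trajectory $x^\nu:[0,t_\nu]\to\R^k$ to $y$, with $0<t_\nu\le T$. By the maximum principle, there is a nonzero solution $\lambda$ of the adjoint equation such that the optimal control maximizes $\ip{J^T\lambda}{G^\nu u}$ over $\U$ almost everywhere. For both facts see \cite[Chapters 10 and 12]{agrachev}.

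The uniform derivative bounds give $|\dot\lambda|\le C|\lambda|$. The control therefore equals $u_{\mu(\nu)}+O(T)$, where $\mu(\nu)$ is the unit vector along $J(0)^T\lambda(0)$. Thus \eqref{eq:key} holds along $x^\nu$ with $\mu=\mu(\nu)$. Moreover, $\dot x^\nu$ is constant up to $O(T)$, so
\begin{equation}\label{eq:straight}
x^\nu(st_\nu)=sy+O(T^2),\qquad0\le s\le1 .
\end{equation}
Fix these choices for each $\nu$, and let $\theta=\inf_\nu|\mu(\nu)-\nu|$.

\emph{Step 4: there is a constant $K$ such that $\theta\ge KT$ implies $y\in\RW$.}
Choose $\nu_1$ with $|\mu(\nu_1)-\nu_1|\le2\theta$, and let $\nu_2=\mu(\nu_1)$. Write $\mu_i$, $x_i$, $t_i$, $v_i$ for the corresponding directions, trajectories, durations and velocities. Let $t^*=2t_1t_2/(t_1+t_2)\le T$ and define
\[
\xi(st^*)=\frac{t_2\,x_1(st_1)+t_1\,x_2(st_2)}{t_1+t_2},\qquad0\le s\le1 .
\]
This curve joins $0$ to $y$, and $\dot\xi(st^*)=\frac12\bigl(\dot x_1(st_1)+\dot x_2(st_2)\bigr)$. By \eqref{eq:straight}, the point $\xi(st^*)$ is within $CT^2$ of both points $x_i(st_i)$. Its velocity in the frame $E$ is therefore $v=\frac12(v_1+v_2)+O(T^2)$.

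For a unit vector $p$, put $a=|p-\mu_1|+|p-\mu_2|$. Then $a\ge|\mu(\nu_2)-\nu_2|\ge\theta$. Also $|p-\nu_2|\le a$ and $|p-\nu_1|\le a+2\theta\le3a$. We average \eqref{eq:key} over the two trajectories and use the Lipschitz continuity of $H$ to get
\[
\ip pv-H(\xi,p)\le CT^2+CTa-ca^2 .
\]
The right-hand side is negative for $a\ge KT$ if $K$ is large. Hence $\xi$ solves \eqref{eq:odi}.

\emph{Step 5: the case $\theta<KT$.}
Choose $\nu$ such that $\mu=\mu(\nu)$ satisfies $|\mu-\nu|<KT$. For a large constant $K'$, the right-hand side of \eqref{eq:key} is nonpositive when $|p-\mu|\ge K'T$. For all other $p$ it is at most $CT^{j+1}$. By Lemma~\ref{lem:W}(c), the velocity of $x^\nu$ is within $CT^{j+1}$ of $\W_{x^\nu}$ almost everywhere. Filippov's theorem gives a solution of \eqref{eq:odi} that ends within $CT^{j+2}$ of $y$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:equal}}

\begin{proof}
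Take $x_0=0$. The distribution is constant, and all trajectories stay in $D$, which we identify with $\R^k$. For $\varepsilon>0$, let $\psi=\sqrt{r^2+\varepsilon^2}-\varepsilon$. This function is smooth and $1$-Lipschitz, and $r-\varepsilon\le\psi\le r$.

(i) By Theorem~\ref{thm:gvs}(i), radial motion with $\dot r=\sigma-Lr$ solves \eqref{eq:odi}. So $\RW$ contains the stated ball. Conversely, let $P$ be the orthogonal projection onto $D$. Since $\|G_0\|=\sigma$, the pair $\hat f(x)=-L_0Px$, $\hat G=(1-L_G\psi/\sigma)G_0$ is consistent. Its trajectories satisfy $\dot r\le\sigma+L_G\varepsilon-Lr$ while $r\le\sigma/L_G$. For small $\varepsilon$ we have $(\sigma+L_G\varepsilon)/L<\sigma/L_G$, so $r(t)\le(\sigma+L_G\varepsilon)(1-e^{-Lt})/L$ for all $t$. Now let $\varepsilon\to0$.

(ii) Near $0$ we have $\W_x=[f_0-\sigma+Lr,\ f_0+\sigma-Lr]$. Let $x_-$ and $x_+$ be the solutions that use the lower and the upper endpoint. Then $\RW=[\min_{t\le T}x_-(t),\ \max_{t\le T}x_+(t)]$. The pair $\hat f=f_0-L_0\psi$, $\hat G=(1-L_G\psi/\sigma)G_0$ is consistent, and its largest velocity exceeds the upper endpoint by at most $L\varepsilon$. By scalar comparison, its trajectories lie below $x_+(t)+C\varepsilon$. The choice $\hat f=f_0+L_0\psi$ handles the other endpoint. Again let $\varepsilon\to0$.

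(iii) The upper bound is Theorem~\ref{thm:grs}. For the lower bound, we construct a nearly extremal solution of \eqref{eq:odi} along which the worst drift turns faster than a Lipschitz field can.

\emph{Step 1: choice of a direction.}
For $p\ne0$, let $H_0(p)=\ip p{f_0}+|G_0^Tp|$. Its Euclidean gradient $V(p)=f_0+G_0u_p$ is homogeneous of degree zero and has a symmetric Jacobian $V'(p)$. Put $\Phi=|V|$, and let $\grad$ denote the gradient on the unit sphere. On that sphere,
\[
\grad H_0=V-H_0\,p,\qquad\Phi^2=H_0^2+|\grad H_0|^2,\qquad\grad\Phi=V'V/\Phi\quad(\Phi\neq0).
\]
We claim that some unit vector $\nu$ satisfies
\begin{equation}\label{eq:dir}
H_0(\nu)>0,\qquad|\grad\Phi(\nu)|<|\grad H_0(\nu)| .
\end{equation}
Let $R>0$ be the maximum of $H_0$ on the sphere. Then $\Phi\le R$, because $V(p)$ lies in the set $f_0+G_0\U$, whose support function is $H_0$. The function $H_0$ is not constant, since we are not in case (i). The sphere is connected, since $k\ge2$. So there is a unit $p_0$ with $H_0(p_0)>R/2$ and $\grad H_0(p_0)\ne0$.

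Suppose that the claim fails, and follow the flow of $\grad\Phi$ from $p_0$. While $H_0>0$, both $\Phi+H_0$ and $\Phi-H_0$ are nondecreasing. The first fact gives $H_0\ge2H_0(p_0)-R>0$ for all time. The second keeps $\Phi-H_0$ above a positive constant. But $\Phi$ is bounded, so $\grad\Phi\to0$ along a sequence of times. Along that sequence $\grad H_0\to0$, and hence $\Phi-H_0\to0$. This contradiction proves the claim.

\emph{Step 2: a nearly extremal solution.}
Put $v=V(\nu)\ne0$ and $a=L(\grad\Phi(\nu)-|v|\nu)$. Let $e(t)$ be the unit vector along $v+ta/2$. Define $\lambda$, $\nu_t$ and $x$ by
\[
\dot\lambda=L|\lambda|e,\quad\lambda(0)=\nu,\qquad\nu_t=\frac{\lambda(t)}{|\lambda(t)|},\qquad\dot x=V(\nu_t)-L|x|\nu_t,\quad x(0)=0 .
\]
Expanding gives $x(t)=tv+t^2a/2+O(t^3)$. With $r(t)=|x(t)|$, we thus have $\hat x(t):=x(t)/r(t)=e(t)+O(t^2)$.

Near $0$, $H(x,p)=H_0(p)-Lr$. So for unit $p$ and small $t$, \eqref{eq:bilip} gives
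\begin{equation}\label{eq:strong}
H(x,p)-\ip p{\dot x}=\tfrac12|G_0^Tp|\,|u_p-u_{\nu_t}|^2-\tfrac12Lr|p-\nu_t|^2\ge c|p-\nu_t|^2 .
\end{equation}
In particular, $x$ solves \eqref{eq:odi}. Any solution $y$ on $[0,T]$ has $\ip{\nu_t}{\dot y}\le H_0(\nu_t)-L|y|$, and equality holds for $y=x$. Therefore
\[
\frac{d}{dt}\ip\lambda{y-x}\le L|\lambda|\bigl(\ip e{y-x}-|y|+|x|\bigr)\le L|\lambda|\bigl(|x|-\ip ex\bigr)\le CT^5 .
\]
A solution that stops before time $T$ can be continued by $\dot y=V(\nu_t)-L|y|\nu_t$. This increases $\ip{\nu_T}y$, because $H_0(\nu)>0$. Hence
\begin{equation}\label{eq:half}
\ip{\nu_T}{y-x(T)}\le CT^6\qquad\text{for all }y\in\RW .
\end{equation}

The sine of the angle between $v$ and $\nu$ is $|\grad H_0(\nu)|/|v|$. By \eqref{eq:dir},
\begin{equation}\label{eq:rates}
|\dot e(0)|\le\frac{L\bigl(|\grad\Phi(\nu)|+|\grad H_0(\nu)|\bigr)}{2|v|}<\frac{L|\grad H_0(\nu)|}{|v|}=|\dot\nu_0| .
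\end{equation}

\emph{Step 3: no consistent drift is worst along all of $x$.}
Fix a consistent pair. The map $\varphi=(f_0-\hat f)/L_0$ is $1$-Lipschitz and vanishes at $0$. Write $\varphi_t=\varphi(x(t))$ and $\delta(t)=r(t)-\ip{\nu_t}{\varphi_t}$. Since $|\varphi_t|\le r(t)$, we have $\delta\ge0$ and
\begin{equation}\label{eq:close}
|\varphi_t-r(t)\nu_t|^2\le2r(t)\delta(t).
\end{equation}
Let $s\in[T/4,T/2]$, $t=s+T/2$ and $N=r(t)\nu_t-r(s)\nu_s$. By \eqref{eq:rates},
\[
|N|^2-|x(t)-x(s)|^2=r(s)r(t)\bigl(|\nu_t-\nu_s|^2-|\hat x(t)-\hat x(s)|^2\bigr)\ge cT^4 .
\]
Hence $|N|-|x(t)-x(s)|\ge cT^3$. Since $N=\frac12T|v|\nu+O(T^2)$, the unit vector $\hat N=N/|N|$ is within $CT$ of both $\nu_s$ and $\nu_t$. Using the Lipschitz bound and then \eqref{eq:close}, we get
\[
cT^3\le\ip{\hat N}{N-(\varphi_t-\varphi_s)}\le\sum_{t'\in\{s,t\}}\Bigl(\delta(t')+CT\sqrt{T\delta(t')}\Bigr).
\]
It follows that $\delta(s)+\delta(t)\ge cT^3$. Integrating over $s$ gives $\int_0^T\delta\,dt\ge cT^4$, where $c$ does not depend on the consistent pair.

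\emph{Step 4: spare authority.}
Write $\varphi_t=|\varphi_t|\hat\varphi$ with $|\hat\varphi|=1$. For unit $p$ we have $r-\ip p{\varphi_t}=r-|\varphi_t|+\frac12|\varphi_t||p-\hat\varphi|^2$. Comparing this identity for $p$ and for $\nu_t$ gives
\[
\delta(t)\le2\bigl(r-\ip p{\varphi_t}\bigr)+r|p-\nu_t|^2 .
\]
Together with \eqref{eq:strong}, this yields, for small $T$,
\[
\ip p{\hat f}+|\hat G^Tp|-\ip p{\dot x}\ge L_0\bigl(r-\ip p{\varphi_t}\bigr)+H(x,p)-\ip p{\dot x}\ge\tfrac12L_0\delta(t).
\]
So Lemma~\ref{lem:slack} applies with $\gamma=L_0\delta/2$. Every consistent system therefore reaches the same point $x(T)+cT^4\nu_T$. By \eqref{eq:half}, this point of $\RG$ is at distance at least $cT^4-CT^6$ from $\RW$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:three}}

\begin{proof}
Let $\ell=1/16$ and $v=(1,1)$. Define $\lambda$ by $\dot\lambda=\sqrt2\,\lambda_1v$ and $\lambda(T/2)=(1,0)$. Put
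\[
q=\lambda_2/\lambda_1=\sqrt2\,(t-T/2)+O(T^2),\qquad z=\sgn(q)\bigl(|q|-\sqrt2\,\ell t\bigr)_+ .
\]
Let $K$ be a constant to be chosen, and assume $KT\le1$. With $r=|x|$, let $x$ solve
\[
\dot x=f_0+\bigl(1-2r-\ell r|z|-\tfrac12z^2-KT^3,\ z\bigr),\qquad x(0)=0 .
\]
Then $x(t)=t(v+O(T))$. Hence $r=\sqrt2\,t+O(T^2)$ and $2r-\sqrt2\,\ip vx=O(T^3)$.

\emph{Step 1: spare authority.}
In this step the implicit constants do not depend on $K$. Fix a consistent pair, and along $x$ write $\hat f+\hat g_1=v+\eta$. Since $|\eta|\le2r$, the number $S=2r+\eta_1$ is nonnegative and $\eta_2^2\le4rS$. Let $b$ be the first component of $\hat g_2$. It is an $\ell$-Lipschitz function of the state, and $|b|\le\ell r$. The input $u=(1,0)+\zeta$ that produces $\dot x$ satisfies
\[
\hat G\zeta=\bigl(-S-\ell r|z|-\tfrac12z^2-KT^3,\ z-\eta_2\bigr),\qquad\hat G=I+O(T).
\]
So $\zeta=O(T)$. The second row gives $\zeta_2=z-\eta_2+O(T^2)$. With $\beta=\ell r|z|+bz\ge0$, the first row then gives
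\[
\zeta_1=-S-\beta-\tfrac12z^2-KT^3+O(TS+T|\eta_2|+T^3).
\]
Consequently,
\[
\tfrac12(|u|^2-1)=\zeta_1+\tfrac12|\zeta|^2=-S-\beta-KT^3+O\bigl(TS+T\sqrt{TS}+T^3\bigr).
\]
For small $T$, the error term is at most $S+CT^3$. We fix $K\ge C$ and obtain $1-|u|\ge\beta$. Since $\|\hat G^{-1}\|\le2$, Lemma~\ref{lem:slack} applies with $\gamma=\beta/2$.

Let $t_\pm=T/2\pm s$ with $s\in[T/8,T/4]$. Then $\pm z(t_\pm)\ge T/16$. By the Lipschitz bound on $b$,
\[
\beta(t_+)+\beta(t_-)\ge\frac{\ell T}{16}\bigl(r(t_+)+r(t_-)-|x(t_+)-x(t_-)|\bigr)\ge cT^2 .
\]
Thus $\int_0^T\beta\,dt\ge cT^3$ for every consistent pair, and $\RG$ contains the disk of radius $cT^3$ about $x(T)$.

\emph{Step 2: $x(T)$ is nearly extremal.}
Let $y$ solve \eqref{eq:odi} on $[0,T]$. Expanding \eqref{eq:H} in the direction of $(1,q)$ gives
\[
\ip{(1,q)}{\dot y}\le1+q-2|y|+\tfrac12(|q|-\ell|y|)_+^2+O(T^3).
\]
Since $\sqrt2\,\ip vy\le2|y|$ and $qz-\ell r|z|=z^2+O(T^3)$, we obtain
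\begin{align*}
\tfrac{d}{dt}\ip\lambda y&\le\lambda_1\bigl(1+q+\tfrac12(|q|-\ell|y|)_+^2\bigr)+O(T^3),\\
\tfrac{d}{dt}\ip\lambda x&=\lambda_1\bigl(1+q+\tfrac12z^2\bigr)+O(T^3).
\end{align*}
Suppose that $\ip{\lambda(T)}{y(T)-x(T)}\ge0$. Then $y_1(T)\ge T-CT^2$. Since $\W_y\subseteq f_0+\U$, we have $|\dot y-v|^2\le2(1-\dot y_1)$, and so $\int_0^T|\dot y-v|^2dt\le CT^2$. By the Cauchy--Schwarz inequality, $y(t)=tv+O(T^{3/2})$. Hence $(|q|-\ell|y|)_+^2=z^2+O(T^{5/2})$. We conclude that, in all cases,
\[
\ip{\lambda(T)}{y(T)-x(T)}\le CT^{7/2}.
\]
A solution that stops early can be continued with the velocity $f_0+(\frac12,0)$, which increases $\ip{\lambda(T)}y$. So this bound holds for every point of $\RW$. The disk from Step 1 therefore contains a point at distance at least $cT^3-CT^{7/2}$ from $\RW$.
\end{proof}

\end{document}
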